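# INSTANCE-OPTIMAL CACHING OF HETEROGENEOUS LLM QUERIES WITH FINITELY MANY COST LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret bounds for caching in Large Language Model (LLM) inference compare a policy with the best fixed cache. They become vacuous when the cache and the query set are large relative to the number $T$ of requests. We instead compare with the best online policy that knows the entire workload except for the names of the queries. We assume i.i.d. requests, integer sizes at most $\sqrt T$, and random costs that take $d$ known values and are observed only on misses. We give one policy whose regret against this benchmark is $O(d\,T\ln\ln T/\ln T)$, for every cache size and every number of queries. A matching lower bound holds for binary costs and a cache of size $\Theta(T)$, so the minimax rate for binary costs is $\Theta(T\ln\ln T/\ln T)$. The lower bound persists if evicted results can be restored for free. If hits also reveal their costs in that setting, the regret falls to $T^{1-\Omega(1)}$ for fixed $d$.

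## 1 INTRODUCTION

A cache of earlier queries and their results lets an LLM service avoid repeated computation. Deciding what to store is a learning problem. Popularities and costs are unknown, entries have different sizes, and a hit does not reveal the cost it saved.

Zhu et al. (2023) formulated this problem for equal sizes. Anonymous (n.d.), the starting point of this paper, added heterogeneous sizes and proposed a lower confidence bound method with a knapsack oracle. Yang et al. (2025) obtained regret $\tilde O(\sqrt{MNT})$ for cache size $M$ and $N$ distinct queries.

This bound says nothing once $MN\ge T$, which is the natural regime for a large cache and free-form queries. Better analysis cannot fully repair it. Take $N=M=T$ equally popular queries of unit size and cost. The best fixed cache hits every request, while every policy misses at least $(1-1/e)T$ first requests in expectation. Policies still differ greatly on large workloads, but regret against a fixed cache does not tell us which to use.

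We ask whether one policy can match, on every workload, the best policy designed for that workload. The competitor knows the full table of popularities, sizes and cost distributions, and has unlimited computation. It lacks only the assignment of query names to rows of the table. We call such a policy *label-blind*. Our results assume i.i.d. requests, integer sizes at most $\sqrt T$, and $d$ known cost levels.

**Algorithmic Framework.** Our algorithm estimates the table, without names, from a short prefix of the requests. It then solves a linear program for a rule that is applied to each query separately. The rule decides admission, eviction, and when a miss is worth paying for to observe another cost.

**Theoretical Analysis.** The regret against the best label-blind policy is $O(d\,T\ln\ln T/\ln T)$, with no dependence on $M$, $N$ or the smallest popularity (Theorem 2). For binary costs, no policy has a better worst-case order (Theorem 3). When results can be restored for free, missing feedback is what forces this slow rate: revealing the costs of hits then gives regret $O_d(T^{1-1/(4d+12)})$ (Theorem 1).

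**Comparison.** On some workloads with two sizes and a constant cost, both algorithms of Anonymous (n.d.) obtain an arbitrarily small fraction of the achievable saving. Ours obtains a fraction tending to one (Section 5).

## 2 Related work

The LLM cache bandit papers above, and work on semantic caching such as Atalar et al. (2026), study benchmarks that know the value of each query. Leconte et al. (2016) rank contents by posterior popularity under a known prior. The LHD system (Beckmann et al., 2018) pools statistics across similar objects. We know of no earlier guarantee against all label-blind caching policies for unequal sizes and unknown costs.

The benchmark comes from compound decision theory (Robbins, 1951; Greenshtein & Ritov, 2009). For distribution estimation, it was studied by Orlitsky & Suresh (2015), Valiant & Valiant (2016) and Han et al. (2025). Valiant & Valiant is the closest earlier work, and we follow its strategy of first recovering the unlabeled distribution by linear programming. Han & Niles-Weed (2024) compare randomly permuted and independent samples, as one of our steps does. In those problems the data are given. Our competitor chooses which costs to observe, under a capacity constraint that couples all queries.

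A sample can be extrapolated by a logarithmic factor (Valiant & Valiant, 2016; Orlitsky et al., 2016). Our extrapolation lemma is a multivariate form of the complex-analytic method of Polyanskiy & Wu (2019). One component of our lower bound uses the moment matching of Wu & Yang (2019). Relaxing a capacity constraint to hold in expectation is due to Whittle (1988).

## 3 Size-aware Caching Bandit Setting

**Query and request cost.** An instance $I$ has a finite set $\mathcal Q$ of $N$ queries. Query $q$ has popularity $P(q)\ge0$, size $S(q)$ and cost distribution $\nu_q$. In each round $t\le T$, independently, $q_t\sim P$ is requested and has cost $C_t\sim\nu_{q_t}$.

**Assumption 1.** *Sizes are integers in $[1,\sqrt T]$.*

**Assumption 2.** *Costs lie in a known set $\mathcal C\subset[0,1]$ with $|\mathcal C|=d\ge2$.*

Without restrictions of this kind, the digits of a size or a cost could spell out the query's name.

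**Size-aware cache.** Before round $t$ the policy chooses a cache $\mathcal M_t$ of total size at most $M$, with $\mathcal M_1=\emptyset$. It then observes $q_t$ and $S(q_t)$, and it observes $C_t$ only if $q_t\notin\mathcal M_t$. As in Anonymous (n.d.), there are two settings:

- In the *stream setting*, $\mathcal M_{t+1}\subseteq\mathcal M_t\cup\{q_t\}$.
- In the *batch setting*, $\mathcal M_{t+1}\subseteq\{q_1,\dots,q_t\}$.

**Learning objective.** The saving of a policy $\pi$ is $V(\pi,I)=\mathbb E\sum_tC_t\,\mathbb I\{q_t\in\mathcal M_t\}$. A policy is *label-blind* if it identifies queries only by their order of first appearance. Define

$$\mathrm{Reg}^*(\pi,I)=\sup_{\pi'\text{ label-blind}}V(\pi',I)-V(\pi,I),$$

where $\pi'$ has the same setting and feedback as $\pi$. The supremum is taken separately for each $I$, so $\pi'$ may be tailored to the instance. The class contains LRU, LFU and the algorithms cited in Section 1, with every tuning and with ties broken by first appearance.

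**Poisson clock.** Give $q$ the rate vector $x_q=(TP(q)\nu_q(c))_{c\in\mathcal C}$ and the value $v_q=\sum_cc\,x_{q,c}$. We write $|x|$ for the sum of the coordinates of a vector, and $e_c$ for a unit vector.

Our algorithms attach to the requests the arrival times of a simulated Poisson process of rate $T$. Requests for $q$ with cost $c$ then form independent Poisson processes of rate $x_{q,c}$, and the horizon is about one unit of time. In a time window, a requested query has *summary* $z=(s,k)$, where $s$ is its size and $k\ne0$ counts its requests by cost. Let $\Phi(z)$ be the number of queries with summary $z$. We write $\mathrm{Poi}(k;x)$ for the product Poisson mass function.

## 4 Algorithm

### 4.1 Batch Caching with Full Feedback

First suppose that hits reveal their costs and that we are in the batch setting. Decisions then have no future consequences, so it suffices to estimate the average value of each summary. We use the estimator of Good (1953).

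**Algorithm 1: Batch Good–Turing Caching.** Let $K=\lfloor T^{1/(2d+6)}\rfloor$. At clock time $t$, give each query with summary $(s,k)$ on $[0,t)$ the estimate

$$\hat v_q=\frac{\sum_cc\,(k_c+1)\,\Phi(s,k+e_c)}{t\,\Phi(s,k)}\quad\text{if }|k|\le K,\qquad \hat v_q=\frac{\sum_cc\,k_c}{t}\quad\text{otherwise}.$$

Hold an optimal knapsack for these estimates.

### 4.2 Online Caching with Feedback on Misses

When hits hide their costs, the worth of an observation depends on how scarce space will be later. We therefore estimate the future of the whole workload. Set

$$\ell=\ln T,\qquad \tau=\frac{200\,d\ln\ell}{\ell},\qquad J=\ell^5,\qquad s^*=\frac{M\ell^6}{T}.$$

**Workload models.** A set $H$ of *heavy* queries is modeled individually. The remaining *light* queries are described by a finite measure $G$ on pairs $(s,x)$, which counts the queries of each size and rate vector. Call $G$ *admissible* if $|x|\le J$ on its support and $\int|x|\,dG\le T$. Its expected summary counts in a window of length $u$ are

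$$F^u_G(s,k)=\int\mathrm{Poi}(k;ux)\,G(s,dx).$$

A *model* is a pair $\theta=(G,(x_q)_{q\in H})$.

**Plans.** Divide a unit of time into $T^3$ equal *ticks*, and count only the first request for each query in each tick. In the stream setting, a query is *available* if it was held or requested in the previous tick. In the batch setting, it is available if it was requested in any earlier tick.

A *plan* specifies the probability of holding an available query in each tick, using independent coins. For a heavy query, this probability depends on the query and the tick. For a light query, it depends on the tick, the size, the number of requests so far and the counts of observed costs. A plan never holds a light query larger than $s^*$.

Let $R(\sigma,\theta)$ be the expected saving of plan $\sigma$. Let $\mathrm{Load}_i(\sigma,\theta)$ be its expected occupied space in tick $i$. Define

$$\mathrm{LP}(\theta,M')=\max\{R(\sigma,\theta):\ \mathrm{Load}_i(\sigma,\theta)\le M'\text{ for all }i\}.$$

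Let $|G|$ be the total mass of $G$. Under the prior $G/|G|$, the listed statistics determine the posterior of a light query. Together with availability, they are the state of a finite Markov decision process. The maximization is therefore a linear program in the state–action probabilities (Altman, 1999).

**Algorithm 2: Extrapolate and Plan.** The input is $T$, $M$ and $\mathcal C$. If $\tau>1/3$, cache nothing. Otherwise:

1. Cache nothing for time $\tau$. Let $H$ be the set of queries requested at least $\ell^4$ times.
2. Cache nothing for a second window of length $\tau$. For $q\in H$, let $\hat x_q$ be its count vector in this window divided by $\tau$. Let $\Phi$ count the summaries of the light queries in this window.
3. Find an admissible $\hat G$ minimizing $\sum_{s,k}|k|\,|F^\tau_{\hat G}(s,k)-\Phi(s,k)|$. Restrict its support to $x=r\nu$, where $r\in\{J/T,2J/T,\dots,J\}$ and $\nu$ is a probability vector with entries in $T^{-1}\mathbb Z$. Put $\hat\theta=(\hat G,(\hat x_q)_{q\in H})$.
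4. If $M\le T^{0.9}$, solve the knapsack problem on $H$ with values $\hat v_q=\sum_cc\,\hat x_{q,c}$. Admit the chosen queries when they are requested, and keep them.
5. If $M>T^{0.9}$, restart the clock and all counts, and run an optimal plan for $\mathrm{LP}(\hat\theta,(1-5/\ell)M)$. If the plan would overflow the cache, or two requests share a tick, empty the cache permanently.

Step 3 is a finite linear program. The unobserved summaries contribute $\tau\int|x|\,d\hat G$ minus the sum of $|k|F^\tau_{\hat G}$ over the observed ones, which is linear in $\hat G$. For fixed $d$, both programs have size polynomial in $T$.

### 4.3 Regret Analysis

All three theorems concern instances satisfying Assumptions 1 and 2.

**Theorem 1.** *In the batch setting with costs observed on both hits and misses, Algorithm 1 has $\mathrm{Reg}^*=O_d(T^{1-1/(4d+12)})$ for every instance and every $M$.*

**Theorem 2.** *Suppose costs are observed only on misses. There is an absolute constant $C$ such that, in either setting, for every $T\ge3$, every instance and every $M$, Algorithm 2 has*

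$$\mathrm{Reg}^*\le C\,d\,\frac{T\ln\ln T}{\ln T}.$$

**Theorem 3.** *Suppose costs are observed only on misses and $\mathcal C=\{0,1\}$. There is an absolute constant $c>0$ with the following property. For every large $T$ there is $M=\Theta(T)$ such that, in either setting, every policy has an instance with four distinct sizes on which*

$$\mathrm{Reg}^*\ge c\,\frac{T\ln\ln T}{\ln T}.$$

The proofs are in the Appendix. Theorem 2 rests on two facts. A $\tau$ fraction of the requests predicts the performance of every plan over the full horizon. For large caches, the best plan is nearly as good as any label-blind policy, however that policy shares information across queries.

In Theorem 3, costs can be learned cheaply only at the start. The knowledge pays off only if space becomes scarce at the end, and the early requests do not reveal whether it will.

## 5 Comparison on a Two-size Workload

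We report no experiments, and instead compare the algorithms on an explicit workload.

**Proposition 4.** *Fix an integer $k\ge7$ and let $T\to\infty$ through multiples of $k^3$. There are instances on which the best label-blind saving is $\Omega_k(T)$, and Algorithms 1 and 2 of Anonymous (n.d.) obtain at most a fraction $5/(k-1)+o(1)$ of it.*

*Proof.* Let every cost equal the lower limit $c_1>0$ used by those algorithms. Their cost estimates then equal $c_1$, so their oracle maximizes the total request count.

Put $M=T/k$. Take $T/k^3$ long queries of size $k^2$ and popularity $k/T$ each. Let $T^3$ short queries of size 1 share the remaining popularity equally. Admitting exactly the long queries is label-blind and gives at least $(k-1)T/k^3$ expected hits.

With probability $1-O(1/T)$, no short query repeats and at least $M$ of them appear by round $2M$. After that round, no optimal knapsack contains a long query with count below $k^2$, since $k^2$ short queries could replace it. Both algorithms call the oracle between rounds $2M$ and $4M$.

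The first $4M$ rounds contain $4T/k^3$ long requests in expectation. By Markov's inequality, a later long request has at least $k^2$ predecessors for the same query with probability at most $1/k$. The expected number of hits is therefore at most $5T/k^3+O(1)$. ∎

By Theorem 2, our Algorithm 2 obtains a fraction $1-o(1)$ on these instances.

## 6 Conclusion

For i.i.d. requests, integer sizes at most $\sqrt T$ and a fixed finite set of costs, prior knowledge of the unlabeled workload is worth only $o(1)$ per request. This holds for every cache size and number of queries. For binary costs, its worst-case worth is of order $\ln\ln T/\ln T$.

The result is asymptotic and its constants are large. When $MN$ is polynomially smaller than $T$, the existing $\sqrt T$-type bounds are stronger. The optimal dependence on $d$ and the case of continuous costs remain open.

## REFERENCES

E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

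Anonymous. Harnessing query heterogeneity for cost-effective proactive caching in LLM inference. Manuscript under review, n.d.

B. Atalar, X. Liu, J. Zuo, S. Wang, W. Chen, and C. Joe-Wong. Continuous semantic caching for low-cost LLM serving. arXiv:2604.20021, 2026.

N. Beckmann, H. Chen, and A. Cidon. LHD: Improving cache hit rate by maximizing hit density. *NSDI*, 2018.

I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 1953.

E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes–Monograph Series*, 2009.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. Preprint, 2024.

Y. Han, J. Niles-Weed, Y. Shen, and Y. Wu. Besting Good–Turing: Optimality of non-parametric maximum likelihood for distribution estimation. arXiv:2509.07355, 2025.

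M. Leconte et al. Placing dynamic content in caches with small population. arXiv:1601.03926, 2016.

A. Orlitsky and A. T. Suresh. Competitive distribution estimation: Why is Good–Turing good. *NeurIPS*, 2015.

A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *PNAS*, 2016.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Second Berkeley Symposium*, 1951.

A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

G. Valiant and P. Valiant. Instance optimal learning of discrete distributions. *STOC*, 2016.

P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 1988.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

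H. Yang, H. Xie, D. Lian, and E. Chen. LLM cache bandit revisited: Addressing query heterogeneity for cost-effective LLM inference. arXiv:2509.15515, 2025.

B. Zhu, Y. Sheng, L. Zheng, C. Barrett, M. I. Jordan, and J. Jiao. On optimal caching and model multiplexing for large model inference. *NeurIPS*, 2023.

## APPENDIX

## A Changing the Clock

The *Poisson model* runs the request processes on $[0,1]$. The *tick model* keeps only the first request for each query in each tick, and changes the cache only between ticks.

**Lemma 5.** *Let the rates have total $\Lambda>0$, and consider the $T$-round instance with $P(q)\nu_q(c)=x_{q,c}/\Lambda$. A policy for this instance can be run in the Poisson model. Given $\Lambda$, the converse also holds. Either conversion loses at most $|\Lambda-T|+\sqrt\Lambda$ in expected saving. If $\Lambda=T$, the same holds for the tick model, with loss $O(\sqrt T)$.*

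*Proof.* The query–cost pairs are i.i.d. and independent of the arrival times. A round policy can ignore the times. A timed policy can be simulated by drawing the times in advance and serving each request with the cache held just before it. This preserves the stream constraint and label-blindness.

The two horizons differ by $\mathbb E|\mathrm{Poisson}(\Lambda)-T|\le|\Lambda-T|+\sqrt\Lambda$ requests in expectation. When $\Lambda=T$, some tick contains two requests with probability $O(1/T)$. On that event we abandon the simulation. ∎

## B Proof of Theorem 1

Work in the Poisson model and fix $t$. For a requested query with $|k|\le K$, let $\tilde v_q$ be the average of $v$ over the queries sharing its summary. For other requested queries, let $\tilde v_q=v_q$.

A uniformly random renaming does not change the saving of a label-blind policy. After such a renaming, queries with equal summaries are exchangeable given the observations. Hence every label-blind policy, including Algorithm 1, saves at expected rate $\mathbb E\sum_{q\text{ held}}\tilde v_q$. Since Algorithm 1 maximizes the sum of $\hat v$, its regret accrues at rate at most $\mathbb E\sum_q|\hat v_q-\tilde v_q|$.

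Let $k_q$ be the count vector of $q$. A summary $(s,k)$ with $|k|\le K$ contributes at most the absolute value of

$$\sum_{q:S(q)=s}\Big(v_q\,\mathbb I\{k_q=k\}-\frac1t\sum_cc\,(k_c+1)\,\mathbb I\{k_q=k+e_c\}\Big).$$

The terms are independent. They have mean zero because

$$t\,x_c\,\mathrm{Poi}(k;tx)=(k_c+1)\,\mathrm{Poi}(k+e_c;tx).\tag{1}$$

The scalar form of (1), applied twice, gives $v_q^2\Pr(|k_q|\le K)\le(K+2)^2t^{-2}\Pr(k_q\ne0)$. Also $\sum_q\Pr(k_q\ne0)\le tT$. The variances, summed over all these summaries, are therefore at most $(d+1)(K+2)^2T/t$. There are at most $\sqrt T(K+1)^d$ such summaries. By Cauchy–Schwarz, their expected contribution is $O_d(T^{3/4}K^{(d+2)/2}/\sqrt t)$.

At most $tT/K$ queries have $|k_q|>K$ in expectation. The variances of all the empirical estimates sum to at most $T/t$. These queries thus contribute at most $T/\sqrt K$. Integrating over $t$ and applying Lemma 5 proves the theorem. ∎

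## C Proof of Theorem 2

We may assume that $T$ exceeds an absolute constant and that $\tau\le1/3$, since otherwise the bound is trivial. Put $w=1+1/J$. Summing geometric series gives

$$\Gamma:=\sum_k|k|\,w^{1-|k|}=d(J+1)^{d+1}\le\ell^{10d}=T^{\tau/20}\le T^{0.02}.$$

For $u\le1$ and $|x|\le J$,

$$\sum_kk_c\,w^{|k|-1}\,\mathrm{Poi}(k;ux)=ux_ce^{u|x|/J}\le e\,x_c.\tag{2}$$

By Cauchy–Schwarz, every admissible $G$ therefore satisfies

$$\sum_{s,k}|k|\sqrt{F_G^u(s,k)}\le(\sqrt T\,\Gamma)^{1/2}(eT)^{1/2}\le2T^{0.76}.\tag{3}$$

The same bound holds for expected summary counts in the tick model, because discarding requests can only decrease $|k|w^{|k|-1}$.

### C.1 Extrapolation

Define $D_u(G,G')=\sum_{s,k}|k|\,|F_G^u(s,k)-F_{G'}^u(s,k)|$.

**Lemma 6.** *For admissible $G$ and $G'$,*

$$D_1\le\sqrt{e\Gamma}\,(2T)^{1-\tau/2}(D_\tau/\tau)^{\tau/2}.$$

*Proof.* Fix a size $s$ and a cost $c$. Write $\Delta^u(k)=F^u_G(s,k)-F^u_{G'}(s,k)$, and set

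$$m=\int x_c\,(G+G')(s,dx),\qquad\delta=\frac1\tau\sum_kk_c|\Delta^\tau(k)|,$$

$$\psi(y)=\int x_c\,e^{-\langle x,y\rangle}\,(G-G')(s,dx).$$

We have $|\psi(y)|\le m$ when all coordinates of $y$ have nonnegative real part. By (1),

$$\psi(u(\mathbf 1-\zeta))=\frac1u\sum_k(k_c+1)\,\Delta^u(k+e_c)\,\zeta^k.\tag{4}$$

A nonzero complex number $y$ has the form $\tau(1-\zeta)$ with $|\zeta|\le1$ exactly when $\mathrm{Re}(1/y)\ge1/(2\tau)$. So $|\psi(y)|\le\delta$ when all coordinates satisfy this inequality.

Now take $\zeta$ in the open unit polydisk and write $1/(1-\zeta_j)=b_j+1/2$, so that $\mathrm{Re}\,b_j>0$. The function

$$f(\xi)=\psi\big((1/(b_j+\xi/2))_{j\in\mathcal C}\big)$$

is analytic and bounded by $m$ on the strip $0\le\mathrm{Re}\,\xi\le1/\tau$. It is bounded by $\delta$ on the right edge. Hadamard's three-lines theorem gives

$$|\psi(\mathbf 1-\zeta)|=|f(1)|\le m^{1-\tau}\delta^\tau.$$

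By (4) and Cauchy's coefficient estimate, $a_k:=k_c|\Delta^1(k)|\le m^{1-\tau}\delta^\tau$. By (2), $\sum_ka_kw^{|k|-1}\le em$. Cauchy–Schwarz now yields

$$\sum_ka_k\le(m^{1-\tau}\delta^\tau)^{1/2}\sum_{k\ne0}\sqrt{a_k}\le\sqrt{e\Gamma}\,m^{1-\tau/2}\delta^{\tau/2}.$$

Over all pairs $(s,c)$, the values $m$ sum to at most $2T$ and the values $\delta$ sum to $D_\tau/\tau$. Hölder's inequality finishes the proof. ∎

From now on, $G=\sum_{q\notin H}\delta_{(S(q),x_q)}$ and $\theta$ is the true model.

**Lemma 7.** *With probability $1-O(T^{-0.04})$:*

*(a) $G$ is admissible.*

*(b) Every $q\in H$ has $\tau|x_q|\ge\ell^4/2$. Both $\big||\hat x_q|-|x_q|\big|$ and $|\hat v_q-v_q|$ are at most $|x_q|/\ell$.*

*(c) $D_1(G,\hat G)\le T/\ell^7$.*

*Proof.* At most $T$ queries have $|x_q|>J$. Since $\tau J\ge2\ell^4$, each fails to enter $H$ with probability $e^{-\Omega(\ell^4)}$. This proves (a).

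A query with $\mu=\tau|x_q|<\ell^4/2$ enters $H$ with probability at most $\mu\Pr(\mathrm{Poisson}(\mu)\ge\ell^4-1)\le\mu e^{-\Omega(\ell^4)}$. These values $\mu$ sum to at most $T$. The second window is independent of $H$. By Bernstein's inequality, each estimate in (b) fails with probability $e^{-\Omega(\ell^2)}$. A union bound proves (b).

For (c), move the mass $|x|\,dG$ at each point $x=r\nu$ to a neighboring grid point. This gives an admissible $G'$. The probability vector $(\nu_c\mathrm{Poi}(k;\tau x))_{c,k}$ changes by $O(dJ/T)$ in $\ell_1$ norm, so (1) gives $D_\tau(G,G')=O(dJ)$.

Let $\mathcal O$ be the objective of Step 3 evaluated at $G$. By optimality of $\hat G$ and the triangle inequality, $D_\tau(G,\hat G)\le2\mathcal O+O(dJ)$. Given $H$, each $\Phi(z)$ is a sum of independent indicators, so (3) gives $\mathbb E\mathcal O\le2T^{0.76}$. By Markov's inequality, $\mathcal O\le T^{0.8}$ with the required probability. Then $D_\tau/\tau\le2T^{0.9}$, and Lemma 6 gives

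$$D_1\le2\sqrt{e\Gamma}\,T^{1-\tau/20}\le4T\ell^{-5d}\le T/\ell^7.\qquad∎$$

### C.2 All plans transfer between the two models

**Lemma 8.** *On the event of Lemma 7, every plan $\sigma$ satisfies*

$$|R(\sigma,\theta)-R(\sigma,\hat\theta)|=O(T/\ell),$$

$$\mathrm{Load}_i(\sigma,\theta)\le(1+2/\ell)\,\mathrm{Load}_i(\sigma,\hat\theta)+M/\ell.$$

*The second inequality also holds with $\theta$ and $\hat\theta$ exchanged.*

*Proof.* Given a light query's summary $(s,k)$ on $[0,1]$, the law of its requests and costs does not depend on $x$. Its conditional expected saving is thus a function of $(s,k)$ bounded by $|k|$. Its conditional expected load is such a function bounded by $s^*|k|$. So the light savings differ by at most $D_1$, and the light loads by at most $s^*D_1\le M/\ell$.

For a heavy query, fix the plan's coins. The query is held in tick $i$ exactly when it is requested in a certain fixed set of earlier ticks. If that set has total length $u_i$, this has probability $1-e^{-u_i|x_q|}$. By concavity and Lemma 7(b), replacing $x_q$ by $\hat x_q$ changes this probability by a factor of at most $1+2/\ell$ in either direction. The query's expected saving is

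$$\frac{v_q}{|x_q|}\sum_i\big(1-e^{-u_i|x_q|}\big)\big(1-e^{-|x_q|/T^3}\big),$$

which changes by $O(|x_q|/\ell)$. Sum over $H$. ∎

### C.3 The linear program bounds every label-blind policy

**Lemma 9.** *Fix any $H$ for which $G$ is admissible. Every label-blind policy saves at most $\mathrm{LP}(\theta,M)+O(T/\ell)$.*

*Proof.* Permute the names of the light queries uniformly at random, which leaves the saving unchanged. Pass to the tick model by Lemma 5.

Let $\mathbb P$ be the law of the complete record: all requests, their sizes, their costs (including hidden ones) and the policy's coins. Let $\mathbb Q$ be the law when each light name instead draws $(s,x)$ independently from $G/|G|$.

*Step 1: $\mathrm{KL}(\mathbb P\|\mathbb Q)\le T^{0.8}$.* Let $\Phi_z$ count the light queries with summary $z$, now including the summary $0$ for unrequested queries. Its mean $F_z$ is the same under both laws. Under either law, the probability of the light queries' record depends only on $\Phi$. Hence the divergence equals that between the laws of $\Phi$, which is at most $\mathbb E_{\mathbb P}[-\ln\mathbb Q(\Phi)]$.

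Under $\mathbb Q$, the vector $\Phi$ is multinomial. With $\rho(j)=j^je^{-j}/j!$,

$$-\ln\mathbb Q(\Phi)=\sum_z\Phi_z\ln\frac{\Phi_z}{F_z}-\sum_z\ln\rho(\Phi_z)+\ln\rho(|G|).$$

The function $\rho$ is decreasing, so $\ln\rho(|G|)-\ln\rho(\Phi_0)\le0$. Also $\rho(j)\ge(1+j)^{-2}$, so

$$\mathbb E[-\ln\rho(\Phi_z)]\le2\ln(1+F_z)\le2\sqrt{F_z}.$$

Under $\mathbb P$, each $\Phi_z$ is a sum of independent indicators, so $\mathbb E\Phi_z^2\le F_z^2+F_z$. Jensen's inequality for the size-biased law gives

$$\mathbb E\,\Phi_z\ln(\Phi_z/F_z)\le F_z\ln(1+1/F_z)\le\min\{1,\sqrt{F_z}\}.$$

The divergence is thus at most $1+3\sum_{z\ne0}\sqrt{F_z}$. This is at most $T^{0.8}$ by (3).

*Step 2: prices.* Given prices $\lambda_i\ge0$, let $Y_q$ be the saving on $q$ minus $S(q)\sum_i\lambda_i\mathbb I\{q\text{ held in tick }i\}$. Set $Y_q=0$ for light queries larger than $s^*$. Linear programming duality provides prices with

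$$\mathrm{LP}(\theta,M)=M\sum_i\lambda_i+|G|\,W+\sum_{q\in H}W_q.\tag{5}$$

Here $W$ is the largest value of $\mathbb EY$ for a single query drawn from $G/|G|$, and $W_q$ is the corresponding value for a heavy query. By backward induction, allowing history-dependent rules does not increase these values.

Both are nonnegative, so $\sum_i\lambda_i\le T/M$. A light query with count vector $k$ therefore has $Y_q\le|k|$ and $|Y_q|\le\ell^6|k|$.

The cache holds at most $M/s^*$ light queries larger than $s^*$ at any time. They save at most $JM/s^*=T/\ell$ in expectation. A heavy query's requests are independent of the other queries, so $\mathbb EY_q\le W_q$. By the capacity constraint, the policy saves at most

$$M\sum_i\lambda_i+\sum_{q\in H}W_q+\mathbb E_{\mathbb P}\sum_{q\notin H}Y_q+T/\ell.\tag{6}$$

*Step 3: change of measure.* Let $\alpha=T^{-0.1}$. For a single light query with observed history $h$ before tick $i$, let $U_i(h)$ be the largest value of $\mathbb E_{\mathbb Q}[e^{\alpha Y}\mid h]$ over all single-query continuations. The history includes past holding decisions.

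Under $\mathbb Q$, given everything the policy has seen, the light queries are independent. The posterior of each depends only on its own history. Whatever the policy does, $\prod_qU_i(h_q)$ is therefore a supermartingale. Its final value is the conditional expectation of $\exp(\alpha\sum_{q\notin H}Y_q)$.

We have $e^y\le1+y+y^2e^{\max(y,0)}$. Since $\alpha\le1/J$, a query of rate $x$ has $\mathbb E[|k|^2e^{\alpha|k|}]=O(J|x|)$. Hence

$$\ln\mathbb E_{\mathbb Q}\exp\Big(\alpha\sum_{q\notin H}Y_q\Big)\le|G|\ln U_1(\emptyset)\le\alpha|G|W+O(\alpha^2\ell^{17}T).$$

The entropy inequality $\mathbb E_{\mathbb P}Z\le\ln\mathbb E_{\mathbb Q}e^Z+\mathrm{KL}(\mathbb P\|\mathbb Q)$ and Step 1 give

$$\mathbb E_{\mathbb P}\sum_{q\notin H}Y_q\le|G|W+O(\ell^{17}T^{0.9}).$$

Combine this with (5) and (6). ∎

### C.4 Completing the proof

Let the algorithm run for a full unit of time after its two windows. Stopping at round $T$ instead loses at most $2\tau T+O(\sqrt T)$. Failure of the event in Lemma 7 costs $O(T^{0.96})$. Condition on that event.

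Suppose $M\le T^{0.9}$. Any policy saves at most $MJ\le T/\ell$ on light queries. On heavy queries it saves at most the optimal knapsack value for $(v_q)_{q\in H}$. By Lemma 7(b), Step 4 comes within $2T/\ell$ of that value. Admission costs at most $|H|=O(T/\ell^4)$ further misses.

Suppose $M>T^{0.9}$. By Lemma 8, an optimal plan for $\theta$ has load at most $(1+3/\ell)M$ under $\hat\theta$. Mixing its state–action probabilities with those of the empty plan gives

$$\mathrm{LP}(\hat\theta,(1-5/\ell)M)\ge\mathrm{LP}(\theta,M)-O(T/\ell).$$

By Lemma 8 again, the plan of Step 5 has true saving at least $\mathrm{LP}(\theta,M)-O(T/\ell)$. Its true expected load is at most $(1-2/\ell)M$.

The load in a tick is a sum of independent terms bounded by $\sqrt T$. By Chernoff's bound, an overflow occurs with probability at most $T^3\exp(-\Omega(T^{0.4}/\ell^2))$. Lemmas 5 and 9 now apply.

In both cases $\mathrm{Reg}^*\le2\tau T+O(T/\ell)$. ∎

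## D Proof of Theorem 3

We construct two distributions over instances, called worlds $b=0,1$, in the Poisson model. The learner may use the batch setting. The competitors will obey the stream constraint. Throughout, $T$ is large and

$$p=\lceil10^4\ell/\ln\ell\rceil,\qquad\eta=p^{-1/3},\qquad L=\lceil4\ell\rceil,\qquad X=pL/16.$$

### D.1 Two rate distributions

**Lemma 10.** *Let $g(x)=(1-e^{-x})/x$. There are probability measures $\mu_0,\mu_1$ on $[1/T,X+1]$ with equal moments up to order $L$, with $\mu_b(\{1\})\ge1/2$, and with $\int g\,d(\mu_1-\mu_0)\ge\eta$.*

*Proof.* We use two classical facts.

- For $a>1$, the best uniform approximation error of $1/(y+a)$ on $[-1,1]$ by polynomials of degree at most $L$ is $(a-\sqrt{a^2-1})^L/(a^2-1)$ (Timan, 1963, §2.11).
- If a continuous function on a compact interval has best degree-$L$ error $E$, then two probability measures on the interval have equal moments up to order $L$ and integrals of the function differing by $2E$ (see Wu & Yang, 2019).

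Put $\gamma=\ln p$ and $a=1+2\gamma/X$. After rescaling the interval, the function $\gamma/(x+\gamma)$ on $[0,X]$ has best error

$$\frac{(a-\sqrt{a^2-1})^L}{a+1}\ge\tfrac13e^{-2L\sqrt{\gamma/X}}\ge\tfrac13p^{-1/5}.$$

The last step uses $2L\sqrt{\gamma/X}=(0.16+o(1))\gamma$. Take the corresponding pair of measures. We have

$$\frac{\gamma}{x+\gamma}=\int_0^\infty g(ux)\,\gamma^2ue^{-\gamma u}\,du.$$

The weight is a probability density with mass $(1+\gamma)/p$ on $u>1$, and $0\le g\le1$. So for some $u\in(0,1]$, the integrals of $g(ux)$ differ by at least $\frac12p^{-1/5}$.

Push both measures forward by $x\mapsto ux+1/T$, and average each with the point mass at 1. The moments still agree. Since $|g'|\le1/2$, the remaining gap exceeds $\eta$. ∎

### D.2 The instances

Set

$$n=\frac T{10p},\qquad t^*=1-\frac\eta2,\qquad B=\frac{p\eta}8,\qquad\beta=\frac1{2B},\qquad t_0=\frac{\ln(4/3)}p,\qquad m=\lfloor T^{1/4}\rfloor.$$

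There are three groups of names. All random choices are independent across names, and a name that is given no rate has rate zero.

- **Short queries.** There are $T^2$ names of size 1 and cost 1. Each has rate in $dx$ with probability $\mu_b(dx)/(10Tx)$.
- **Long queries.** There are $T^5$ names of size $6p$, with identically distributed types. A *good* query has rate $p$ and cost 1. A *bad* query has rate $p$ and Bernoulli$(1/2)$ costs. A *rare* query has rate $T^{-3}$ and cost 1. Their expected numbers are $n$, $\beta n$ and $\frac34npT^3$, respectively.
- **Bulk queries.** These have rate $m$ and cost 1. There are $\lceil T/(10m)\rceil$ *premium* queries of size $8m$, whose total size we call $M_8$. There are enough *ordinary* queries of size $12m$ to make the expected total rate lie within $m$ of $T$. The ordinary queries have total size at least $6T$.

The total rate $\Lambda$ has variance $O(TX)$. Lemma 5 therefore costs $O(T^{0.6})$ on average.

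**The worlds are indistinguishable early.** Only the short queries differ between the worlds. A short name has $k\ge1$ requests in $[0,1/p]$ with probability

$$\frac1{10Tp}\int\frac{y^{k-1}e^{-y}}{k!}\,d\mu_b,\qquad y=\frac xp\le\frac L{15}.$$

Expand in powers of $y$. Terms of degree at most $L$ agree between the worlds. The absolute coefficients of degree $j$, summed over $k$, total at most $2^j/j!$. Given the counts, arrival times are uniform in both worlds. Summing over names, the total variation distance between the records on $[0,1/p]$ is at most

$$T\sum_{j>L}\frac{(2L/15)^j}{j!}\le Te^{-L}\le T^{-3}.\tag{7}$$

### D.3 Prices and the learner's loss

Let $r_0(t)=1/2$. Let $r_1(t)=1/2$ for $t\le t^*$ and $r_1(t)=3/4$ afterwards. The price of space in world $b$ is $\lambda_b=r_b/6$. Define the *net payoff* of $q$ as

$$\mathbb E\int_0^1\big(v_q-\lambda_b(t)S(q)\big)\,\mathbb I\{q\text{ held}\}\,dt.$$

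For any capacity $M$, a policy's expected saving equals

$$M\int_0^1\lambda_b\,dt+\sum_q(\text{net payoff of }q)-\mathbb E\int_0^1\lambda_b\cdot(\text{unused space})\,dt.\tag{8}$$

We maximize each group's net payoff without the capacity constraint. By independence, the posterior of a query depends only on its own observed history.

**Short queries.** After $j\ge1$ requests by time $t$, the posterior mean rate is

$$\frac{\int x^je^{-xt}d\mu_b}{\int x^{j-1}e^{-xt}d\mu_b}\ge\frac{\int xe^{-xt}d\mu_b}{\int e^{-xt}d\mu_b}\ge\frac1{2e}>\lambda_b.$$

The first inequality is log-convexity of moments. So it is optimal to hold every short query from its first request.

**Bulk queries.** Their net rates are $m(1-8\lambda_b)\ge0$ and $m(1-12\lambda_b)\le0$. It is optimal to hold all premium queries at price $1/12$, and no ordinary query at price $1/8$. The other choices are neutral.

**Long queries.** Call a long query *exposed* once a cost 0 has been observed for it. Call it *single* if it is unexposed and has been requested exactly once. Up to $O(1)$, the group's net payoff is a policy-independent constant minus

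$$\mathbb E\int_0^1\Big[p(1-r_b)\,\#\{\text{good, not held}\}+p(r_b-\tfrac12)\,\#\{\text{bad, held}\}+pr_b\,\#\{\text{rare, held}\}\Big]dt.$$

The middle term vanishes in world 0. In world 1, put $B(t)=\frac p4\min\{\eta/2,1-t\}$. This is the future loss from holding a bad query after time $t$, and $B(t)=B$ for $t\le t^*$. An unexposed bad query becomes exposed at rate $p/2$ while it is not held, and never while it is held. Therefore

$$\mathbb E\int_{t^*}^1\frac p4\,\#\{\text{bad, unexposed}\}\,dt=\beta nB-\mathbb E\int_0^1\frac p2B(t)\,\#\{\text{bad, unexposed, not held}\}\,dt.$$

Put $\kappa_0=0$ and $\kappa_1(t)=\frac p2B(t)+\frac p4\mathbb I\{t>t^*\}$. In either world, the middle term is then at least a constant minus

$$\mathbb E\int_0^1\kappa_b\,\#\{\text{bad, unexposed, not held}\}\,dt.$$

Equality holds if exposed queries are never held.

An unexposed query with $j$ observed costs has posterior odds $\beta2^{-j}$ of being bad rather than good. We can therefore merge the first two terms into a charge of

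$$p(1-r_b)-\kappa_b\beta2^{-j}$$

for each good query that is not held. Unrequested queries cannot be held, so their contribution does not depend on the policy. For $j\ge1$ the charge is nonnegative, because $\beta B=1/2$ and $\beta\le1$. The expected number of rare queries requested twice is $O(T^{-2})$. So, up to $O(1)$, it is optimal to hold every unexposed query with at least two requests.

It remains to treat singles. Their charge is $\chi_0=p/2$ in world 0 and $\chi_1(t)\le3p/8$ in world 1. At time $t$ all singles have the same posterior. The expected number of good singles is $npte^{-pt}$. That of rare singles is $\frac34npt$, up to a factor $1-O(T^{-3})$.

Let $h_b(t)$ be the expected number of held singles divided by the expected number of singles. Up to $O(1)$, singles contribute a loss of

$$\int_0^1npt\Big[(1-h_b)\,\chi_be^{-pt}+\tfrac34\,h_b\,pr_b\Big]dt.$$

This is minimized by $h_0=\mathbb I\{t\le t_0\}$ and $h_1=0$. Relative to these choices, a policy loses at least

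$$\mathcal E_0=\frac p2\int_0^{t_0}(1-h_0)\,npt\,\big(e^{-pt}-\tfrac34\big)\,dt,\qquad\mathcal E_1=\frac p2\int_0^{t_0}h_1\,npt\cdot\tfrac34\big(1-e^{-pt}\big)\,dt$$

in the two worlds. For a fixed learner and $t\le t_0$, (7) gives $npt\,|h_0-h_1|\le2MT^{-3}$. If $M=O(T)$, it follows that

$$\mathcal E_0+\mathcal E_1\ge\frac n2\int_0^{\ln(4/3)}y\,\min\big\{e^{-y}-\tfrac34,\ \tfrac34(1-e^{-y})\big\}\,dy-O(1)=\Omega(n).\tag{9}$$

Let $\Psi_b$ be $M\int\lambda_b$ plus the optimal net payoffs found above. By (8), the learner saves at most $\Psi_b-\mathcal E_b+O(1)$ in world $b$.

### D.4 Label-blind policies that nearly attain $\Psi_b$

In world $b$, the competitor uses the optimal rules above for short and long queries. These rules admit a query only when it is requested. Let $Z_b(t)$ be the expected space they occupy. This space is nondecreasing in time, except for one drop just after $t_0$ in world 0. Choose

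$$M=\lceil Z_1(t^*)\rceil+M_8\in[0.8T,\,2T].$$

**Space is scarce exactly when the price is high.** We claim that

$$Z_b(t)\le M-M_8\ \text{ at price }\tfrac1{12},\qquad M-M_8-1\le Z_1(t)\le M-\tfrac T2\ \text{ at price }\tfrac18.\tag{10}$$

Short queries occupy expected space

$$U_b(t)=\frac T{10}\int\frac{1-e^{-xt}}x\,d\mu_b,$$

whose derivative is at most $T/10$. A good or bad query has fewer than two requests by time $t^*$ with probability $(1+pt^*)e^{-pt^*}\le\beta$. Thus $Z_1(1)-Z_1(t^*)=o(T)$, and (10) holds in world 1 by monotonicity.

For world 0, Lemma 10 gives $U_0(t)\le U_1(t^*)-\eta T/20$ for all $t$. Before $t_0$, the expected number of long requests is at most $2npt_0<n$. Afterwards, at most $(1+\beta)n+1$ long queries are held in expectation. World 1 holds at least $(1-\beta)n$ in expectation at time $t^*$. Since $\beta/\eta=4p^{-1/3}\to0$,

$$Z_0(t)-Z_1(t^*)\le-\eta T/20+6p(2\beta n+1)<0.$$

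This proves (10).

**Filling the remaining space.** By time $T^{-0.2}$, all bulk queries have appeared except with probability $o(1/T)$. From then on, the competitor lists them with premium queries first, breaking ties by first appearance. It targets the longest prefix that fits in $M-Z_b(t)-T^{0.6}$. It admits targeted queries on request and evicts the other bulk queries. Each bulk query joins the target at most twice, so waiting for admission loses $O(T/m)=O(T^{3/4})$ in total.

The space used by short and long queries is a sum of independent terms bounded by $6p$. Apply Chernoff's bound on a time grid of mesh $1/T$ containing $t_0$, and use monotonicity between grid points. This space stays below $Z_b(t)+T^{0.6}$ at all times, except with probability $o(1/T)$. On the exceptional events, the competitor empties its cache.

By (10), at price $1/12$ the target omits premium queries of total size $O(T^{0.6})$. At price $1/8$ it contains no ordinary query. At both prices it leaves expected unused space $O(T^{0.6})$. The period before time $T^{-0.2}$ costs $O(T^{0.8})$. By (8), the competitor saves at least $\Psi_b-O(T^{0.8})$.

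For each realized instance, Lemma 5 turns this competitor into a label-blind $T$-round policy in the stream setting. The learner's regret, averaged over world $b$, is therefore at least $\mathcal E_b-O(T^{0.8})$. By (9), some instance in one of the two worlds has regret

$$\Omega(n)=\Omega\!\left(\frac{T\ln\ln T}{\ln T}\right).\qquad∎$$
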